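# Lagrangian Dual Flows without Small Variation: Sharp Penalties, Exponents and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian dual flows impose nonlinear constraints on a pre-trained flow matching model through a constant penalty $c$ and a multiplier with gain $(1-t)^{-p}$. Kurtz and Davydov proved that the output is feasible when $p=2$ and the Gram matrix of the constraint gradients is nearly constant along the trajectory. We remove this small-variation assumption without changing the dynamics. For every $2\le p<4$, a sufficiently large finite penalty guarantees convergence to an exactly feasible sample. This is the whole range of exponents admitting a uniform penalty threshold. The convergence rates, and the dependence of the threshold on the drift, are optimal. At $p=2$ we also prove convergence for every penalty under a weaker variation condition with a sharp constant, and convergence of the reduced inequality dynamics for large penalties.

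## 1 Introduction

Flow matching (Lipman et al., 2023) produces samples by integrating a learned ordinary differential equation (ODE) over $t\in[0,1]$. In planning and control, these samples must often obey constraints that were unavailable during training. The *Lagrangian dual flow* (LDF) of Kurtz & Davydov (2026) enforces such constraints by integrating a multiplier together with the sample, at the cost of one vector-Jacobian product per evaluation.

Their main theorem bounds the constraint violation by $O((1-t)^\alpha)$ when the multiplier gain is $(1-t)^{-2}$. It needs a small-variation assumption, which is restrictive. For the unit circle constraint in their experiments, it holds for fewer than 21% of Gaussian initial points (Section 5). The exponent $\alpha$ never exceeds $0.293$. They leave open both the case $p>2$ and the convergence of the inequality dynamics used in their experiments.

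Their analysis treats the penalty as a perturbation. We instead use it to bring the state close to the constraint set by the time $1-t$ is of order $1/c$. From then on the multiplier takes over, and the remaining path is too short for the Jacobian to change much.

Our contributions are the following:

- We prove exact feasibility without small variation for all $2\le p<4$, once the penalty exceeds a dimension-free threshold (Theorem 1). The hypotheses can be checked without knowing the trajectory (Corollary 2).
- At $p=2$ we strengthen the theorem of Kurtz and Davydov for every penalty, with weaker hypotheses and a strictly faster rate. A single constraint needs no variation condition (Theorem 3).
- We prove convergence of the reduced inequality dynamics for large penalties (Theorem 5).
- We show that the range of $p$, the rates for equality constraints, the drift term of the threshold, and the constant in our variation condition cannot be improved (Theorem 6). In particular, the original theorem is false for every $p>2$.

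Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the guarantees, Section 5 shows their sharpness, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Constrained flow matching.** The closest work is Kurtz & Davydov (2026), and we know of no later improvement of their guarantees. The dynamics and the logarithmic time change are theirs. Our Lyapunov functions adapt their quadratic form with a cross term, mainly by letting its metric move with the trajectory. Other methods project onto the constraints (Utkarsh et al., 2025), contract the residual by solving a Gram system at each step (Chen et al., 2026), or control the probability of constraint satisfaction (Huan et al., 2026).

**ODE-based optimization.** Damping multiplier dynamics with a quadratic penalty is a classical idea (Arrow et al., 1958; Platt & Barr, 1987). Centorrino et al. (2026) prove local exponential stability of such dynamics for nonlinear equality constraints. These results concern constant gains on an infinite horizon. In LDF the penalty becomes negligible next to the multiplier gain as $t\to1^-$.

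**Control-theoretic methods.** Gains that blow up at a terminal time are the basis of prescribed-time control (Song et al., 2017). Energy functions with time-varying coefficients are standard for oscillators (Ignatyev, 1997). The sufficiency of our variation condition is an instance of the circle criterion (Narendra & Taylor, 1973), for which we give a direct proof. What is specific to LDF is that an actual constraint map attains the threshold. For a single constraint we use the limiting-equation method of Markus (1956).

## 3 Background

*Lagrangian dual flows.* Let $v$ be the pre-trained vector field and $g:\mathbb R^n\to\mathbb R^m$ a constraint with Jacobian $J_g$. For $c>0$ and $p\ge1$, LDF is the system
$$
\dot x_t=v(x_t,t)-J_g(x_t)^\top\big(\lambda_t+c\,g(x_t)\big),\qquad
\dot\lambda_t=\frac{g(x_t)}{(1-t)^p},\qquad \lambda_0=0. \tag{1}
$$
We write $A=J_gJ_g^\top$ and $G=\|g(x_0)\|$. Norms are Euclidean or operator norms.

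*The known guarantee.* Kurtz and Davydov impose the following along the trajectory.

- **(A1)** *Smoothness:* $g\in C^2(\mathbb R^n)$, $v\in C^1(\mathbb R^n\times[0,1))$, and $\|v(x_t,t)\|\le B$.
- **(A2)** *Constraint qualification:* $a_{\min}I\preceq A(x_t)\preceq a_{\max}I$ with $a_{\min}>0$.
- **(A3)** *Bounded trajectory:* the solution exists on $[0,1)$ and $x_t$ is bounded.
- **(A4)** *Small variation:* for some $A_*\succ0$, $\rho:=(\|A_*^{-1}+\frac12I\|+1)\sup_t\|A(x_t)-A_*\|<1$.

For $p=2$, their Theorem 1 gives $\|g(x_t)\|+(1-t)\|\lambda_t\|=O((1-t)^{\alpha})$, where
$$
\alpha=\frac{1-\rho}{\lambda_{\max}(P)},\qquad P=\begin{pmatrix}2A_*^{-1}+I&-I\\-I&I+A_*\end{pmatrix}. \tag{2}
$$

*Objective.* For $a>0$ and $0<u\le 1$, define
$$
\varphi_p(u;a)=\begin{cases}
u^{p/4}, & p>2,\ \text{ or } p=2 \text{ and } a>1/4,\\
u^{1/2}\log(e/u), & p=2 \text{ and } a=1/4,\\
u^{(1-\sqrt{1-4a})/2}, & p=2 \text{ and } a<1/4.
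\end{cases}
$$
We say that a trajectory *converges at the sharp rate* if $x_t$ has finite length, and hence a limit $x_1$, and
$$
\|g(x_t)\|+(1-t)^{p/2}\|\lambda_t\|=O\big(\varphi_p(1-t;a_1)\big),\qquad a_1:=\lambda_{\min}(A(x_1)).
$$
In particular, $g(x_1)=0$.

## 4 Feasibility without Small Variation

### 4.1 Theoretical Analysis

We drop (A4) and replace (A3) by one of its consequences.

- **(A3′)** *Bounded curvature:* $\|D^2g(x_t)\|\le H$ along the trajectory.

The assumptions are needed only on the maximal interval of existence, which turns out to be $[0,1)$.

*Main result.* A finite, constant penalty can take the place of small variation.

**Theorem 1 (Convergence for $2\le p<4$).** *Let $2\le p<4$ and assume (A1), (A2) and (A3′). There is a constant $K$, depending only on $p$, $a_{\min}$ and $a_{\max}$, such that the trajectory of (1) converges at the sharp rate whenever*
$$
c\ \ge\ K\max\Big\{1,\ (HG)^{1/2},\ (HB)^{2/(4-p)}\Big\}. \tag{3}
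$$

The proof also confines the trajectory, so it is enough to make assumptions on a fixed set.

**Corollary 2.** *Let $2\le p<4$, $g\in C^2$, $v\in C^1$ and $0\le G_0<G_1$. Suppose that $\mathcal X=\{x:\|g(x)\|\le G_1\}$ is compact, $J_g$ has full row rank on $\mathcal X$, and $v$ is bounded on $\mathcal X\times[0,1)$. Then there is $c_0$ such that, for all $c\ge c_0$, every trajectory with $\|g(x_0)\|\le G_0$ converges at the sharp rate.*

*The role of $p$.* For $p>2$, the sharp rate allows the multiplier, and hence the speed of the sample, to grow like $(1-t)^{-p/4}$. This is integrable exactly when $p<4$. Theorem 6 shows that the obstruction at $p=4$ is real.

### 4.2 Arbitrary Penalties

At $p=2$, the lower bound on $c$ can be exchanged for a weaker form of (A4).

- **(A4′)** *Band condition:* for some fixed $S\succ0$ and $0<d<1$, $S^2\preceq A(x_t)\preceq(S+dI)^2$ along the trajectory.

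For example, (A4′) holds if all singular values of $J_g(x_t)$ stay in a closed interval of positive numbers of length less than one.

**Theorem 3 (Convergence for every penalty).** *Let $p=2$ and $c>0$, and assume (A1) and (A2). The trajectory converges at the sharp rate if either (a) Assumption (A4′) holds, or (b) $m=1$ and (A3) holds.*

Part (a) contains the theorem of Kurtz and Davydov and improves its rate on every instance.

**Proposition 4.** *Assumption (A4) implies (A4′) with $d=1/\sqrt3$. Under (A1)–(A4) with $p=2$, the exponent (2) satisfies $\alpha\le\min\{a_1/2,\ 1/(2+\sqrt2)\}$. Hence $\varphi_2(u;a_1)=o(u^\alpha)$ as $u\to0$.*

### 4.3 Inequality Constraints

For constraints $h(x)\le0$ with $h:\mathbb R^n\to\mathbb R^k$, the experiments of Kurtz and Davydov use the *reduced dynamics*
$$
\pi_t=\big(\lambda_t+c\,h(x_t)\big)_+,\qquad
\dot x_t=v(x_t,t)-J_h(x_t)^\top\pi_t,\qquad
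\dot\lambda_t=\frac{\pi_t-\lambda_t}{c(1-t)^2}, \tag{4}
$$
with $\lambda_0=0$, where $y_+=\mathrm{ReLU}(y)$. Their convergence theorem for inequalities concerns a different system, with slack variables. It assumes small variation and linear independence of all $k$ gradients. We need only positive independence of the gradients of violated or nearly active constraints, so $k>n$ is allowed.

- **(B)** We have $h\in C^2$ and $v\in C^1$. Along the trajectory, $\|v\|\le B$, $\|J_h\|^2\le a_{\max}$ and $\|D^2h\|\le H$, with $H>0$. Moreover, for some $a_{\min}>0$, $\|J_h^\top y\|^2\ge a_{\min}\|y\|^2$ for all $y\ge0$ supported on $\{i:h^i(x_t)\ge-1/H\}$.

**Theorem 5 (Convergence of the reduced dynamics).** *Assume (B) and put $G=\|h(x_0)_+\|$. There are $K,\beta>0$, depending only on $a_{\min}$ and $a_{\max}$, with the following property. If $c\ge K\max\{1,(HG)^{1/2},HB\}$, then the trajectory $x_t$ of (4) has finite length and*
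$$
\|h(x_t)_+\|+(1-t)\|\lambda_t\|=O\big((1-t)^\beta\big).
$$

## 5 Examples and Counterexamples

In **image inpainting**, $A=I$. Formula (2) with $A_*=I$ gives $\alpha=2/(5+\sqrt5)\approx0.276$, while Theorem 3 gives the exponent $1/2$.

For the **unit circle** $g(x)=\|x\|^2-1$ in $\mathbb R^2$, we have $A=4\|x\|^2$. Assumption (A4) forces $|A(x_t)-A_*|<2/3$, and convergence gives $A(x_t)\to4$. So (A1)–(A4) require $2/3\le\|x_0\|^2\le4/3$, which has standard Gaussian probability $e^{-1/3}-e^{-2/3}<0.21$. Theorem 3(b) gives the exponent $1/2$ for every bounded trajectory with bounded drift that stays away from the origin.

We now turn to sharpness. An *instance* is a triple $(g,v,x_0)$ with $g,v\in C^\infty$ whose trajectory satisfies (A1)–(A3). It *fails* if $\inf_{t<1}\|g(x_t)\|>0$.

**Theorem 6 (Sharpness).** *Let $c>0$.*

1. *For $2\le p<4$ and $a>0$, some affine instance has $A\equiv a$ and $\limsup_{t\to1}\|g(x_t)\|/\varphi_p(1-t;a)>0$.*
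2. *For $1\le p<2$, some affine instance with $A\equiv(2-p)/2$ and $B,G\le1$ fails.*
3. *For $p=2$ and $\sigma>0$, there is a failing instance with $n=m=2$ in which $J_g(x_t)$ has singular values $\sigma$ and $\sigma+1$ for all $t$.*
4. *For each $p\ge2$ there are constants $C_p,M_p$ such that, for every $M\ge\max\{c,M_p\}$, some instance with $n=m=2$ fails and has*
$$
a_{\min}=\tfrac14,\qquad a_{\max}=\tfrac94,\qquad B,G\le1,\qquad H\le C_pM^{(4-p)/2}.
$$
*If $p>2$, it also satisfies $\sup_x\|J_g(x)-I\|\le C_pM^{1-p/2}$.*

Part 3 shows that (A4′) cannot allow $d=1$. Part 4 with $M=c$ shows that the power $2/(4-p)$ in (3) cannot be lowered. For $p\ge4$, the constants in part 4 stay bounded as $c\to\infty$. Together with part 2 and Theorem 1, this gives the following characterization.

> For $p\ge1$, there is a penalty threshold depending only on $(p,a_{\min},a_{\max},B,G,H)$ that guarantees feasibility if and only if $2\le p<4$.

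Finally, let $p>2$, fix $c$, and let $M\to\infty$ in part 4. The failing instances satisfy (A1)–(A4) with $A_*=I$ and $\rho\to0$. Thus the theorem of Kurtz and Davydov extends to no exponent $p>2$.

## 6 Conclusion

A large constant penalty makes Lagrangian dual flows exactly feasible without small variation, and it does so uniformly precisely for $2\le p<4$. These results concern feasibility of the exact ODE solution, and say nothing about discretization or the distribution of the samples. We have not optimized $K$, the term $(HG)^{1/2}$, or the exponent in Theorem 5. Our failing instances depend on $c$, and we do not know whether one smooth instance can fail for all penalties when $p\ge4$.

## A Proofs

### A.1 Notation and Two Lemmas

We abbreviate $g=g(x_t)$, $J=J_g(x_t)$ and $A=A(x_t)$, and set
$$
u=1-t,\quad \tau=-\log u,\quad q=p/2,\quad \omega=u^{1-q},\quad \zeta=u^q\lambda,\quad z=(g,\zeta).
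$$
A prime denotes $d/d\tau=u\,d/dt$, and a bar denotes the value at a time $\bar t$. Unless stated otherwise, $C$ denotes constants depending only on $p,a_{\min},a_{\max}$.

The chain rule gives
$$
\dot g=Jv-A\lambda-cAg,\qquad \dot\lambda=u^{-p}g. \tag{5}
$$
Under (A1) and (A2), this is a linear system whose coefficients are bounded for $t\le T<1$. So $g$, $\lambda$ and $\dot x$ cannot blow up before time $1$, and the solution exists on $[0,1)$. In the time $\tau$,
$$
x'=-\omega J^\top\zeta+u(v-cJ^\top g),\qquad g'=-\omega A\zeta+f,\qquad \zeta'=\omega g-q\zeta, \tag{6}
$$
where $f=u(Jv-cAg)$. Under (A3′), $\|A'\|\le CH\|x'\|$.

We use Grönwall's inequality in the following form. Let $W\ge0$ be locally Lipschitz, $0<\beta<1$, $\gamma\geq 0$, and $\psi\ge0$ with $\int\psi\,d\tau\le\Psi$. On an interval starting at $\bar\tau$,
$$
W'\le(\psi-2\beta)W+\gamma u\sqrt W\ \text{ a.e.}
\quad\Longrightarrow\quad
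\sqrt W\le e^{\Psi/2}\Big(\sqrt{\bar W}+\frac{\gamma\bar u}{2(1-\beta)}\Big)\Big(\frac u{\bar u}\Big)^{\beta}. \tag{7}
$$

The first lemma shows that a small state is captured by the constraint set.

**Lemma 7 (Capture).** *Let $2\le p<4$, assume (A1), (A2) and (A3′), and put $N=p/a_{\min}$. There are $u_*\in(0,\frac12]$, $\varepsilon>0$ and $\beta\in(q-1,1)$, depending only on $p,a_{\min},a_{\max}$, such that the following holds. If*
$$
\bar u\le\min\{u_*,N/c\}\qquad\text{and}\qquad H\bar\omega R\le\varepsilon,\quad\text{where } R:=\|\bar z\|+B\bar u,
$$
*then $\|z\|\le CR(u/\bar u)^\beta$ for $t\ge\bar t$, and $x_t$ has finite length. For $p>2$ one can take $\beta=p/4$.*

*Proof.* **Step 1 (Lyapunov function).** Define
$$
E=g^\top A^{-1}g+\|\zeta\|^2,\qquad Y=g^\top A^{-1}\zeta,\qquad W=E-\theta Y/\omega,
$$
with $0<\theta\le q$ chosen below. Note that $E$ is comparable to $\|z\|^2$. Let $\mathcal R$ stand for any term bounded in absolute value by $C(\|A'\|\|z\|^2+\|f\|\|z\|)$. By (6),
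$$
E'=-2q\|\zeta\|^2+\mathcal R,\qquad Y'=\omega\big(g^\top A^{-1}g-\|\zeta\|^2\big)-qY+\mathcal R.
$$
Since $\omega\ge1$ and $\omega'=(q-1)\omega$,
$$
W'=-\theta g^\top A^{-1}g-(2q-\theta)\|\zeta\|^2+\theta(2q-1)Y/\omega+\mathcal R.
$$

If $p>2$, take $\theta=q$ and $\beta=q/2$. Then $\beta>q-1$ because $q<2$, and
$$
W'=-2\beta W+q(q-1)Y/\omega+\mathcal R.
$$
As $\omega\to\infty$, we can choose $u_*$ so that $E/2\le W\le3E/2$ for $u\le u_*$.

If $p=2$, take $\theta=\min\{1,a_{\min}\}$, $\beta=\theta/6$ and $u_*=1/2$. Then $\theta|Y|\le\frac\theta2g^\top A^{-1}g+\frac12\|\zeta\|^2$. Hence $E/2\le W\le3E/2$ and $W'\le-\frac\theta2E+\mathcal R\le-2\beta W+\mathcal R$.

In both cases,
$$
W'\le(\psi-2\beta)W+CBu\sqrt W,\qquad \psi=C\Big(H\|x'\|+cu+\frac{q-1}{\omega}\Big).
$$

**Step 2 (Length of the path).** Consider the maximal interval starting at $\bar\tau$ on which $H\int_{\bar\tau}^\tau\|x'\|\le1$. On it, $\int\psi\le C(1+N+1)$. So (7) gives $\|z\|\le CRe^{-\beta(\tau-\bar\tau)}$. Using (6), $\omega=\bar\omega e^{(q-1)(\tau-\bar\tau)}$ and $\beta>q-1$, we get
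$$
\int_{\bar\tau}^\tau\|x'\|\le C\int_{\bar\tau}^\tau\big(\omega\|z\|+cu\|z\|+Bu\big)\le C_0\bar\omega R,
$$
where $C_0$ depends only on $p,a_{\min},a_{\max}$. With $\varepsilon=1/(2C_0)$, this gives $H\int\|x'\|\le1/2$. The interval is therefore all of $[\bar\tau,\infty)$. ∎

The second lemma is a standard perturbation argument for linear systems.

**Lemma 8 (Rate improvement).** *Let $p=2$ and assume (A1) and (A2). If $\|z\|=O(u^\beta)$ for some $\beta\in(0,1)$, the trajectory converges at the sharp rate.*

*Proof.* Here constants may depend on the trajectory. By (6), $\|x'\|=O(u^\beta)$, so the length is finite and $\|x_t-x_1\|=O(u^\beta)$. Since $A$ is $C^1$ in $x$,
$$
z'=\mathcal Mz+O(u^\beta\|z\|)+O(u),\qquad \mathcal M=\begin{pmatrix}0&-A(x_1)\\I&-I\end{pmatrix}.
$$
Diagonalizing $A(x_1)$ splits $\mathcal M$ into $2\times2$ blocks with eigenvalues $(-1\pm\sqrt{1-4a})/2$, where $a\ge a_1$. Thus $\|e^{\mathcal M\tau}\|\le C\phi(\tau)$, where
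$$
\phi(\tau):=\varphi_2(e^{-\tau};a_1)=(1+\tau)^je^{-\alpha_1\tau},\qquad j\in\{0,1\},\quad 0<\alpha_1\le\tfrac12.
$$
For $0\le s\le\tau$ we have $\phi(\tau-s)\le e^{\alpha_1s}\phi(\tau)$. By variation of constants, $F=\|z\|/\phi$ satisfies
$$
F(\tau)\le C+C\int_0^\tau(1+s)e^{-\beta s}F(s)\,ds.
$$
Grönwall's inequality shows that $F$ is bounded. ∎

### A.2 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* There are three steps. We bound the state at $t=1/2$, propagate an energy estimate up to $\bar t=1-N/c$, and then apply Lemma 7.

Take $K\ge1$ large enough that $\bar u=N/c\le u_*$. Put
$$
\delta=K^{-(2-q)},\qquad \Gamma=(G+B)/c,\qquad \Lambda(t)=\sup_{s\le t}\|\lambda_s\|.
$$
Increasing $K$ makes $\delta$ as small as we wish. Since $1\le q<2$ and $c\ge1$, condition (3) implies
$$
HG\le\delta c^2,\qquad HB\le\delta c^{2-q}\le\delta c,\qquad H\Gamma\le2\delta c. \tag{8}
$$

**Step 1 (Initial layer).** By (5), $\frac d{dt}\|g\|\le-ca_{\min}\|g\|+C(B+\|\lambda\|)$ almost everywhere. Hence, for all $t$,
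$$
\|g(x_t)\|\le Ge^{-ca_{\min}t}+C\,\frac{B+\Lambda(t)}c. \tag{9}
$$
For $t\le1/2$, it follows that
$$
\Lambda(t)\le2^p\int_0^t\|g\|\le C\,\frac{G+B+\Lambda(t)}c.
$$
For large $K$ we absorb the last term and obtain $\Lambda(t)\le C\Gamma$. Then (9) gives $\|g\|\le G+C\Gamma$ on $[0,1/2]$, and $\|z\|\le C\Gamma$ at $t=1/2$.

**Step 2 (Energy estimate).** Let $\mathcal T$ be the maximal subinterval of $[1/2,\bar t\,]$ starting at $1/2$ on which $H\Lambda\le\sqrt\delta\,c$. For small $\delta$, this inequality is strict at $t=1/2$ by (8).

On $\mathcal T$, the bounds (8), (9) and $e^{-ca_{\min}/2}\le C/c^2$ give $H\|g\|\le C\sqrt\delta$. Therefore
$$
\|\dot A\|\le CH\big(B+\|\lambda\|+c\|g\|\big)\le C\sqrt\delta\,c.
$$
Differentiate $E=g^\top A^{-1}g+u^p\|\lambda\|^2$ along (5). The terms $\pm2g^\top\lambda$ cancel, leaving
$$
\dot E=2g^\top A^{-1}Jv-g^\top A^{-1}\dot AA^{-1}g-2c\|g\|^2-\frac pu\|\zeta\|^2.
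$$
The first term is at most $\frac c2\|g\|^2+CB^2/c$. For small $\delta$, the second is at most $\frac c2\|g\|^2$. Since $u\ge N/c$, we also have $c\|g\|^2\ge\frac pu\,g^\top A^{-1}g$. Hence
$$
\dot E\le-\frac puE+\frac{CB^2}c.
$$
Multiplying by $u^{-p}$ and integrating from $1/2$ gives
$$
u^{-p}E\le C\Gamma^2+CB^2u^{1-p}/c. \tag{10}
$$
Using $u\ge N/c$ and (8), we conclude that on $\mathcal T$
$$
H\|\lambda\|\le Hu^{-q}\|z\|\le CH\big(\Gamma+Bc^{q-1}\big)\le C\delta c. \tag{11}
$$
For small $\delta$ this is less than $\frac12\sqrt\delta\,c$. So $\mathcal T=[1/2,\bar t\,]$.

**Step 3 (Capture).** By (11), (8) and $\bar u=N/c$,
$$
H\bar\omega R=\bar u\cdot H\bar u^{-q}\|\bar z\|+HB\bar u^{2-q}\le C\delta.
$$
Thus Lemma 7 applies when $K$ is large. For $p>2$ it gives the claim directly. For $p=2$ we combine it with Lemma 8. ∎

*Proof of Corollary 2.* Choose $B,H,a_{\min},a_{\max}$ valid on all of $\mathcal X$. By (10), $\|z\|\le C(\Gamma+B/\sqrt c)$ on $[1/2,\bar t\,]$, and $R\le C\Gamma$. Together with Step 1 and Lemma 7, this gives
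$$
\|g(x_t)\|\le G_0+C(G_0+B)/\sqrt c.
$$
Each estimate at time $t$ used the assumptions only on $[0,t]$, so this bound holds up to the first time at which $\|g(x_t)\|=G_1$. Choose $c_0$ so that (3) holds with $G=G_0$ and the right side is less than $G_1$. Then there is no such time, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3 and Proposition 4

In this subsection $q=\omega=1$, and constants may depend on all the data.

*Proof of Theorem 3(a).* **Step 1 (Sector inequality).** After an orthogonal change of basis in $\mathbb R^m$, we have $S=\mathrm{diag}(s_i)$. Put
$$
D_i=(s_i+d)^2-s_i^2,\qquad \mu_i=s_i(s_i+d),\qquad \xi=g-\zeta,\qquad y=A\zeta.
$$
Then (6) gives $\zeta'=\xi$ and $\xi'=-y-\xi+f$.

Let $D=\mathrm{diag}(D_i)$ and $\Delta=A-S^2$. By (A4′), $X=D^{-1/2}\Delta D^{-1/2}$ satisfies $0\preceq X\preceq I$. So $X^2\preceq X$, that is, $\Delta D^{-1}\Delta\preceq\Delta$. Evaluating these quadratic forms at $\zeta$ gives $\sum_i\Sigma_i/D_i\ge0$, where
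$$
\Sigma_i:=(y_i-s_i^2\zeta_i)\big((s_i+d)^2\zeta_i-y_i\big)=d^2y_i\zeta_i-(y_i-\mu_i\zeta_i)^2.
$$

**Step 2 (Lyapunov function).** The form $U_i=\xi_i^2+d^2\xi_i\zeta_i+(\mu_i+d^2/2)\zeta_i^2$ is positive definite. When $f=0$, direct differentiation gives
$$
U_i'+\Sigma_i=-(y_i-\mu_i\zeta_i+\xi_i)^2-(1-d^2)\xi_i^2,\qquad
\big(\xi^\top\zeta+\tfrac12\|\zeta\|^2\big)'=\|\xi\|^2-\zeta^\top A\zeta.
$$
Let $W=\sum_iU_i/D_i+\theta(\xi^\top\zeta+\frac12\|\zeta\|^2)$. When $f=0$, Step 1 yields
$$
W'\le-\Big(\frac{1-d^2}{\max_iD_i}-\theta\Big)\|\xi\|^2-\theta a_{\min}\|\zeta\|^2.
$$
For small $\theta>0$, $W$ is comparable to $\|z\|^2$ and the right side is at most $-2\beta W$ for some $\beta\in(0,1)$. Restoring $f$ adds at most $Cu(W+\sqrt W)$. So (7) gives $\|z\|=O(u^\beta)$, and Lemma 8 applies. ∎

*Proof of Theorem 3(b).* It suffices to show that $z\to0$. Then Lemma 7 applies at a sufficiently late time, and Lemma 8 gives the rate.

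**Step 1 (Limiting equation).** By (A3), $x$ and $g$ are bounded. So is $\zeta$, since $\zeta'=g-\zeta$. Let $(x^*,\zeta^*)$ be the limit of $(x,\zeta)$ along a sequence $\tau_j\to\infty$. By (6) and the Arzelà–Ascoli theorem, a subsequence of the shifts $(x,\zeta)(\tau_j+\cdot)$ converges locally uniformly to a bounded solution on $\mathbb R$ of
$$
x'=-\zeta\nabla g(x),\qquad \zeta'=g(x)-\zeta,\qquad (x,\zeta)(0)=(x^*,\zeta^*).
$$
Along this solution $\|\nabla g\|^2\ge a_{\min}$. We work with it from now on.

**Step 2 (Reduction to one dimension).** Let $\gamma$ be the maximal integral curve of $\nabla g$ with $\gamma(0)=x^*$, and put $\vartheta(\tau)=-\int_0^\tau\zeta$. By uniqueness, $x(\tau)=\gamma(\vartheta(\tau))$. Here $\vartheta$ cannot leave the domain of $\gamma$, because $x$ is bounded.

On the interval $\vartheta(\mathbb R)$, the function $F=g\circ\gamma$ is bounded and has derivative at least $a_{\min}$. Hence $\vartheta$ is bounded, and so is
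$$
\mathcal E=\tfrac12\zeta^2+\int_0^\vartheta F,\qquad\text{which satisfies}\qquad \mathcal E'=-\zeta^2.
$$
Thus $\int_{\mathbb R}\zeta^2<\infty$.

Barbalat's lemma (Khalil, 2002, Lemma 8.2) states that a uniformly continuous function with a convergent integral tends to zero. Since $\zeta$, $\zeta'$ and $\zeta''$ are bounded, we may apply it first to $\zeta^2$ and then to $\zeta'$. This gives $\zeta\to0$ and $F(\vartheta)=\zeta+\zeta'\to0$ as $\tau\to\pm\infty$.

The lower bound on the derivative of $F$ now yields $\vartheta(\tau)-\vartheta(-\tau)\to0$. Therefore
$$
\int_{\mathbb R}\zeta^2=\lim_{\tau\to\infty}\big(\mathcal E(-\tau)-\mathcal E(\tau)\big)=0.
$$
So $\zeta\equiv0$ and $g(x^*)=\zeta^*=0$. The limit point was arbitrary, so $z\to0$ on the original trajectory. ∎

*Proof of Proposition 4.* Let $\mu=\lambda_{\min}(A_*)$ and $r=\sup_t\|A-A_*\|$. By (A4), $r=\rho\mu/(1+3\mu/2)<\mu$. Put $S=(A_*-rI)^{1/2}$, so that $S^2\preceq A\preceq A_*+rI$. Each eigenvalue $a\ge\mu$ of $A_*$ satisfies
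$$
\sqrt{a+r}-\sqrt{a-r}\le\frac{2r}{\sqrt{2a}}\le\frac{\sqrt{2\mu}}{1+3\mu/2}\le\frac1{\sqrt3}.
$$
Hence $A_*+rI\preceq(S+I/\sqrt3)^2$, which proves (A4′).

Next, let $w$ be a unit eigenvector of $A_*$ for $\mu$. Testing $P$ on $(w,0)$ and on $(w,-w)/\sqrt2$ gives
$$
\lambda_{\max}(P)\ge2/\mu,\qquad \lambda_{\max}(P)\ge2+1/\mu+\mu/2\ge2+\sqrt2.
$$
Since $a_1\ge\mu-r\ge(1-\rho)\mu$, the bound on $\alpha$ follows. The last claim holds because $\alpha<1/2$, and $(1-\sqrt{1-4a_1})/2>a_1$ when $a_1<1/4$. ∎

### A.4 Proof of Theorem 5

*Proof.* Write $J=J_h(x_t)$, $A=JJ^\top$ and $\zeta=u\lambda$. The solution exists on $[0,1)$ by the linear growth argument of Section A.1. Also $\lambda\ge0$, because $\pi\ge0$ and $\lambda_0=0$. Put
$$
N=\sqrt{2/a_{\min}},\qquad \bar u=N/c,\qquad R=G/c^2+B/c.
$$
For large $K$ we have $\bar u\le1/2$ and $HR\le2/K$.

**Step 1 (Penalty phase).** Let $t\le\bar t$, so that $1/(cu^2)\le ca_{\min}/2$. As long as $\|\lambda\|\le c/H$, the vector $\pi$ is supported where $h^i\ge-1/H$. By (B) and $\pi^\top\lambda\ge0$,
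$$
\frac12\frac d{dt}\|\pi\|^2=\pi^\top(\dot\lambda+cJv-cA\pi)\le-\frac{ca_{\min}}2\|\pi\|^2+CcB\|\pi\|.
$$
Hence $\|\pi\|\le cGe^{-ca_{\min}t/2}+CB$. Splitting the following integral at $1/2$, we get
$$
\|\lambda_t\|\le\int_0^t\frac{\|\pi\|}{cu^2}\le C(G/c+B)=CcR.
$$
For large $K$ this is at most $c/(2H)$, so the estimates hold on all of $[0,\bar t\,]$. Since $ch_+\le\pi$, we obtain $\|\bar h_+\|+\|\bar\zeta\|\le CR$.

**Step 2 (Inactive constraints).** From now on we work on the maximal interval after $\bar t$ on which $H\int_{\bar\tau}^\tau\|x'\|\le\varepsilon$. The constant $\varepsilon\le1/(2\sqrt{a_{\max}})$ is fixed below. Put
$$
r=(\pi-\lambda)/c=\max\{h,-\lambda/c\}\quad\text{componentwise},
$$
so that $\dot\lambda=r/u^2$.

If $\bar h^i<-1/H$, then $h^i\le-1/(2H)$ throughout the interval. So $\lambda^i$ is nonincreasing, stays at most $c/(2H)$, and $\pi^i=0$. Such constraints do not affect $x$ and satisfy the claimed bound, so we delete them. If none remain, then $x'=uv$ and we pass to Step 4 with $Z=0$. Otherwise $y^\top\bar Ay\ge a_{\min}\|y\|^2$ for all $y\ge0$, and $\|A-\bar A\|\le C\varepsilon$.

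**Step 3 (Lyapunov function).** Define
$$
Z=\big(\|h_+\|^2+\|\zeta\|^2\big)^{1/2},\qquad \Phi(h)=\max_{y\ge0}\big(2y^\top h-y^\top\bar Ay\big).
$$
The function $\Phi$ is convex, and $\|h_+\|^2/a_{\max}\le\Phi\le\|h_+\|^2/a_{\min}$. Any maximizer $y$ satisfies $\bar Ay\ge h$ and $\|y\|\le2\|h_+\|/a_{\min}$. For almost every $\tau$ we have $\Phi(h)'=2y^\top h'$, because the affine function of $h$ defined by $y$ touches $\Phi$ from below.

Put $\nu=u\pi=\zeta+cur\ge0$. Since $cu\le N$, we have $\|\nu\|\le CZ$. The dynamics are
$$
h'=-A\nu+uJv,\qquad \zeta'=r-\zeta.
$$
We use three facts: $y^\top\bar A\nu\ge h^\top\nu$, $\ \zeta^\top r\le\nu^\top r=\nu^\top h$, and $r^\top h_+=\|h_+\|^2$. They give, almost everywhere,
$$
\big(\Phi+\|\zeta\|^2\big)'\le-2\|\zeta\|^2+C\varepsilon Z^2+CBuZ,
$$
$$
(\zeta^\top h_+)'\ge\|h_+\|^2-C\|\zeta\|Z-CBuZ\ge\tfrac12\|h_+\|^2-C\|\zeta\|^2-CBuZ.
$$
Let $W=\Phi+\|\zeta\|^2-\theta\zeta^\top h_+$. Choose first $\theta>0$ and then $\varepsilon$ small, in terms of $a_{\min}$ and $a_{\max}$. Then $W$ is comparable to $Z^2$, and $W'\le-2\beta W+CBu\sqrt W$ for some $\beta\in(0,\frac12]$. By (7), $Z\le CR(u/\bar u)^\beta$.

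**Step 4 (Length of the path).** Since $\|x'\|\le CZ+Bu$, we get $\int\|x'\|\le CR$. Hence $H\int\|x'\|\le C/K\le\varepsilon/2$ for large $K$. The interval of Step 2 is therefore $[\bar t,1)$, which proves the theorem. ∎

## B Counterexamples for Different Choices of $p$

This appendix proves Theorem 6.

### B.1 Affine Constraints (Parts 1 and 2)

We adapt the scalar example of Kurtz & Davydov (2026, Appendix D). Let $n=m=1$, $g(x)=\sqrt a\,x$, $v(x)=cax$ and $x_0>0$. The drift cancels the penalty, so $g(t):=g(x_t)$ solves
$$
\ddot g+au^{-p}g=0,\qquad g(0)=G,\qquad \dot g(0)=0.
$$

For $p=2$, the solutions are spanned by $u^{(1\pm\sqrt{1-4a})/2}$, or by $u^{1/2}$ and $u^{1/2}\log u$ if $a=1/4$. When $a\le1/4$, the faster-decaying solution has nonzero derivative at $t=0$, so the slower one must be present. When $a>1/4$, $g/\sqrt u$ is a nonzero sinusoid in $\log u$.

For $p>2$, we have $g=\sqrt u\,\mathcal Z\big(\sqrt a\,u^{1-q}/(q-1)\big)$, where $\mathcal Z$ is a nonzero real solution of Bessel's equation of order $1/(p-2)$. Every such solution equals $b\,y^{-1/2}(\cos(y-y_0)+o(1))$ as $y\to\infty$, for some $b\ne0$ and $y_0$ (Olver et al., 2010, §§10.13, 10.17). So $g$ oscillates with amplitude of order $u^{p/4}$.

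In all these cases $g$ is bounded, so (A1)–(A3) hold. This proves part 1.

For $1\le p<2$, take $a=(2-p)/2$ and $G=1/(1+c)$. While $g$ is positive it is at most $G$, and so
$$
g(t)=G-a\int_0^t\frac{t-s}{(1-s)^p}\,g(s)\,ds\ge G-\frac{aG}{2-p}=\frac G2.
$$
Thus $G/2\le g\le G$ on $[0,1)$, and $|v|\le cG\le1$. This proves part 2. ∎

### B.2 $p=2$ (Parts 3 and 4)

Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product $\langle\cdot,\cdot\rangle$. Let $\Omega=\sqrt{\sigma(\sigma+1)}$ and
$$
g(x)=i\Omega x+\tfrac12(3-|x|^2)x,\qquad v(x)=J_g(x)^\top\big(c\,g(x)-1\big),\qquad x_0=1.
$$
The map $g$ commutes with rotations, and
$$
J_g(1)=\begin{pmatrix}0&-\Omega\\\Omega&1\end{pmatrix}.
$$
On the unit circle we therefore have $g(x)=(1+i\Omega)x$ and $J_g(x)^\top x=-i\Omega x$. The singular values there have product $\Omega^2$ and sum of squares $2\Omega^2+1$, so they are $\sigma$ and $\sigma+1$.

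Substitution shows that the solution of (1) is
$$
x_t=e^{i\Omega\tau},\qquad \lambda_t=x_t/u-1.
$$
Indeed, both sides of the first equation equal $i\Omega x_t/u$, and both sides of the second equal $(1+i\Omega)x_t/u^2$. Hence $\|g(x_t)\|\equiv\sqrt{1+\Omega^2}$, which proves part 3.

For part 4 we rescale. Given $\ell>0$, the substitution
$$
(g,v,x_0)\ \mapsto\ \big(\ell g(\cdot/\ell),\ \ell v(\cdot/\ell,t),\ \ell x_0\big) \tag{12}
$$
multiplies the solution of (1) by $\ell$. It preserves the values of the Jacobian and sends $(B,G,H)$ to $(\ell B,\ell G,H/\ell)$. With $\sigma=1/2$ and $M\ge\max\{c,1\}$, the instance above has $B\le CM$ and $G,H\le C$ for an absolute constant $C$. Taking $\ell=1/(CM)$ proves part 4 for $p=2$. ∎

### B.3 $p>2$ (Part 4)

We perturb the identity constraint so that the fast dynamics have an attracting circular orbit, and we use the drift to steer the state close to it. Here constants depend only on $p$, and $M\ge c$ is large. Put $\epsilon=M^{1-q}$.

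**Step 1 (The constraint).** Fix a smooth real cutoff $\chi$, supported in $(1/4,2)$ and equal to $1$ on $[1/2,3/2]$. For $\kappa\in(0,1/2]$, chosen below, define
$$
g(x)=x-\frac{i\kappa}2\,\chi(|x|)\,(|x|-1)^2x,\qquad x\in\mathbb C.
$$
Then $|g(x)|\ge|x|$ and $\|J_g-I\|+\|D^2g\|\le C\kappa$ everywhere. On the unit circle, $g(x)=x$ and $J_g=I$. For $r=|x|\in[1/2,3/2]$,
$$
J_g(x)^\top\zeta=\zeta+\kappa(r-1)\langle-ix,\zeta\rangle\frac xr+O\big(\kappa(r-1)^2|\zeta|\big). \tag{13}
$$

**Step 2 (The drift).** Introduce the fast time $s=\int_0^tu^{-q}\,dt$, and set
$$
\hat x=e^{is},\qquad \hat\lambda=\int_0^tu^{-p}\hat x\,dt=\int_0^su^{-q}e^{is}\,ds.
$$
The function $\frac d{ds}u^{-q}=q/u$ is positive and increasing. Two integrations by parts therefore give
$$
\hat\lambda=-iu^{-q}\hat x+b(t),\qquad |b(t)|\le1+p/u.
$$
Let $x_0=1$ and $v(t)=\chi_M(t)\big(b(t)+c\hat x_t\big)$. Here $\chi_M$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $u\ge1/M$ and to $0$ for $u\le1/(2M)$. Then $|v|\le(2p+2)M$.

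For $u\ge1/M$ we have $v-\hat\lambda-c\hat x=iu^{-q}\hat x=\frac d{dt}\hat x$, so $(\hat x,\hat\lambda)$ solves (1) there. At $u=1/M$, the solution thus satisfies
$$
|x|=1,\qquad |\zeta+ix|\le(1+p)\epsilon. \tag{14}
$$

**Step 3 (Rotating coordinates).** For $u\le1/M$ and $|x|,|\zeta|\le2$, equation (1) gives
$$
\frac{dx}{ds}=-J^\top\zeta+u^q(v-cJ^\top g)=-J^\top\zeta+O(\epsilon),\qquad
\frac{d\zeta}{ds}=g-qu^{q-1}\zeta=g+O(\epsilon).
$$
Let $X_\pm=(x\pm i\zeta)/2$ and $\mathbf e=X_+/|X_+|$. Define $w\in\mathbb R^3$ by
$$
X_+=(1+w_1)\mathbf e,\qquad X_-=(w_2+iw_3)\mathbf e.
$$
Suppose that $\|w\|\le1/4$. Then $r\in[1/2,3/2]$ and
$$
x=\mathbf e+O(\|w\|),\qquad \zeta=-i\mathbf e+O(\|w\|),\qquad r-1=w_1+w_2+O(\|w\|^2).
$$
Write $\mathcal R$ for any term of size $O(\kappa\|w\|^2+\epsilon)$. By (13),
$$
\frac{dX_\pm}{ds}=\pm iX_\pm-\frac\kappa2(w_1+w_2)\mathbf e+\mathcal R,\qquad
\frac{d\mathbf e}{ds}=i\mathbf e+O(\kappa\|w\|+\epsilon).
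$$
Consequently,
$$
\frac{dw_1}{ds}=-\frac\kappa2(w_1+w_2)+\mathcal R,\qquad
\frac{dw_2}{ds}=2w_3-\frac\kappa2(w_1+w_2)+\mathcal R,\qquad
\frac{dw_3}{ds}=-2w_2+\mathcal R.
$$

**Step 4 (Trapping).** Let
$$
V=\|w\|^2-\kappa w_1w_3-\frac\kappa4w_2w_3,
$$
so that $\frac12\|w\|^2\le V\le2\|w\|^2$. The quadratic terms of first order in $\kappa$ in $dV/ds$ are
$$
-\kappa(w_1+w_2)^2+2\kappa w_1w_2+\frac\kappa2(w_2^2-w_3^2)=-\kappa\Big(w_1^2+\frac{w_2^2+w_3^2}2\Big).
$$
Hence, for some $C_1\ge1$ depending only on $p$,
$$
\frac{dV}{ds}\le-\frac\kappa2\|w\|^2+C_1\big(\kappa^2\|w\|^2+\kappa\|w\|^3+\epsilon\|w\|\big).
$$
Set $r_0=1/(16C_1)$ and $\kappa=32C_1\epsilon/r_0$, and take $M$ so large that $\kappa\le r_0$. On the shell $r_0/2\le\|w\|\le r_0$, each of the three error terms is at most $\kappa\|w\|^2/16$. So $V$ strictly decreases there.

We have $V\le r_0^2/2$ on the inner boundary of the shell and $V\ge r_0^2/2$ on the outer boundary. The trajectory therefore cannot cross the shell outward. By (14), $\|w\|\le C\epsilon<r_0/2$ at $u=1/M$ when $M$ is large. It follows that $\|w\|<r_0$ at all later times. Thus
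$$
\tfrac12\le|x_t|\le\tfrac32\qquad\text{and}\qquad |g(x_t)|\ge\tfrac12\qquad\text{for all } t\in[0,1).
$$

This failing instance has $G=1$, $B\le(2p+2)M$ and $H+\sup_x\|J_g-I\|\le CM^{1-q}$. For large $M$, (A2) holds with $a_{\min}=1/4$ and $a_{\max}=9/4$. Applying (12) with $\ell=1/((2p+2)M)$ gives $B,G\le1$ and $H\le CM^{2-q}=CM^{(4-p)/2}$. This proves part 4. ∎
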